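# SHARP LOWER BOUNDS FOR RANDOMIZED SR1 HESSIAN APPROXIMATION WITH FINITE-VARIANCE DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The randomized symmetric rank-one (SR1) update, started from $B_0\preceq A$, was recently shown to reach spectral error $\mathrm{Tr}(A-B_0)/r$ in $\mathcal O(r\ln^3 r)$ steps when its directions have four moments. We determine how far this can be improved for every fixed target $A$. Let $\tau$ be the number of steps needed to reach a prescribed error, and let the directions have i.i.d. centered coordinates of unit variance. We prove that $\mathbb E(N-\tau)_+=o(N)$ as $N\to\infty$, where $N$ is an explicit function of the spectrum and the error. A matching upper bound gives $\tau/N\to1$ in $L^1$, uniformly in the dimension and the matrix. With $q\in(2,4]$ moments, the deviation is $\mathcal O(N^{2/q})$, up to one logarithm on the upper side when $q<4$, and this exponent is optimal. Finite variance is necessary for any dimension-free guarantee. A uniform $\mathcal O(\sqrt N)$ deviation holds exactly when the fourth moment is finite.

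## 1 INTRODUCTION

We study how quickly a quasi-Newton method learns a fixed Hessian $A\in\mathbb R^{d\times d}$ through the randomized SR1 update
$$B_{k+1}=B_k+\frac{(A-B_k)s_ks_k^\top(A-B_k)}{s_k^\top(A-B_k)s_k}.\tag{1}$$
The standard analyses (Rodomanov & Nesterov, 2021; Lin et al., 2022) become informative once $k$ is comparable to $d$. The paper *Implicit Bias of Hessian Approximation in Regularized Randomized SR1 Method*, cited as [IB], shows that large eigenvalues of the error disappear much earlier. Its Theorem 1 assumes i.i.d. centered coordinates with a finite fourth moment. It gives
$$\|A-B_K\|\le \mathrm{Tr}(A-B_0)/r,\qquad K=\mathcal O\big(r\ln^3r+\ln(1/p)\big),$$
with probability $1-p$. This estimate controls the step sizes of the regularized SR1 method in [IB].

A projection of rank $r$ needs $r$ steps to get below this error. That example says nothing about other spectra, or about what a different sampling law might gain. A heavy-tailed direction, for instance, can remove a leading eigenvalue in one step. We therefore ask how many steps a *given* matrix requires under a *given* law.

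To leading order, the answer is a number $N$, defined in (2), that depends neither on the eigenvectors nor on the law. The moments of a centered coordinate $\xi$ decide how closely the step count $\tau$ follows $N$.

| Moments of $\xi$ | $\mathbb E(N-\tau)_+$ | $\mathbb E(\tau-N)_+$ |
|---|---|---|
| infinite variance | – | unbounded, even for $N\le4$ |
| finite variance | $o(N)$ | $o(N)$ |
| $q$ moments, $2<q<4$ | $\mathcal O(N^{2/q})$, optimal exponent | $\mathcal O(N^{2/q}\ln 2N)$ |
| four moments | $\mathcal O(\sqrt N)$, optimal order | $\mathcal O(\sqrt N)$ |

Our main result is the middle column, a lower bound on $\tau$ for every matrix. The matching upper bound replaces $\mathcal O(r\ln^3r)$ by $(1+o(1))r$ and needs only two moments.

**Organization.** Section 2 reviews earlier work, and Section 3 rewrites (1) geometrically. Section 4 states the main results and sketches the lower bound. Section 5 applies them to decaying spectra and quadratic minimization, and Section 6 discusses limitations. The Appendix contains the proofs.

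## 2 RELATED WORK

**Randomized low-rank approximation.** For $B_0=0$, update (1) computes the Nyström approximation. Its spectral error is the squared error of the randomized range finder applied to $A^{1/2}$ (Halko et al., 2011). For Gaussian directions, Hinrichs et al. (2021) give upper and lower bounds that match up to constants for many spectra. Saibaba & Międlar (2025) give upper bounds for other laws. Precise formulas for the trace error are known for sub-Gaussian sketches (Dereziński et al., 2020). Epperly & Webber (2026) find the sharp worst-case trace error for rotation-invariant sketches and observe universality experimentally. We prove universality for the spectral error of i.i.d. sketches.

**Phase transitions and spectral edges.** For Gaussian directions, an upper bound near $N$ follows from Gordon (1988). The variational formula for $N$ is of the kind found in conic phase transitions (Amelunxen et al., 2014) and in the edge equation of Silverstein & Choi (1995). We do not claim the formula or the Gaussian case as new. Earlier two-sided universality results need four moments and proportional dimensions (Bai & Silverstein, 1999), or more than four moments with errors measured against the ambient dimension (Oymak & Tropp, 2018). Here $d$ may be arbitrarily larger than $N$.

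**Barrier methods.** Our upper bound adapts the resolvent potentials of Batson et al. (2012) and Srivastava & Vershynin (2013). Such potentials give sharp spectral edges in Chafaï & Tikhomirov (2018) and Webb & Lynch-Davies (2026). Tikhomirov (2015) showed that two moments suffice for the limit of the smallest singular value. Our lower bound needs the reverse estimate: even the best placement of the barrier cannot make faster progress.

## 3 PRELIMINARIES

### 3.1 NOTATION AND PROBLEM SETUP

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $R^+$ for the pseudoinverse. Throughout, $A$ and $B_0\preceq A$ are fixed symmetric matrices and $R_k=A-B_k$. An update with zero denominator is skipped but counted as a step.

**Assumption 1.** *All coordinates of $s_0,s_1,\dots$ are independent copies of a variable $\xi$ with $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$.*

Fix $0<\varepsilon\le\|R_0\|$, and let $\lambda_i$ be the positive eigenvalues of $R_0$. Define
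$$\tau=\min\{k:\|R_k\|<\varepsilon\},\qquad N=N_\varepsilon=\inf_t\sum_i\frac{\lambda_i}{(1-t)\lambda_i+t\varepsilon},\tag{2}$$
where $t>0$ ranges over the values that make all denominators positive. Taking $t=1$ gives $N\le\mathrm{Tr}(R_0)/\varepsilon$.

Constants $C$ may change from line to line. These constants and all $o(\cdot)$ terms depend only on the law of $\xi$ and on stated parameters such as $q$ and $\delta$. They never depend on $d,A,B_0$ or $\varepsilon$.

### 3.2 METHODOLOGY

**SR1 as restriction.** For $R\succeq0$, put $R/s=R-Rss^\top R/(s^\top Rs)$, with $R/s=R$ if $Rs=0$. Then $R_{k+1}=R_k/s_k$. We use a standard property of Schur complements.

**Lemma 1.** *We have $0\preceq R/s\preceq R$. The range of $R/s$ is $\operatorname{ran}R\cap s^\perp$, and $v^\top(R/s)^+v=v^\top R^+v$ on this subspace.*

Let $M_k$ be the quadratic form $\varepsilon v^\top R_0^+v-\|v\|^2$ on $\operatorname{ran}R_0\cap s_0^\perp\cap\dots\cap s_{k-1}^\perp$. By Lemma 1, $\tau$ is the first time that $M_k\succ0$. The form on the zero subspace counts as positive definite.

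**The potential.** Let $M$ be any quadratic form on a subspace $V\subseteq\mathbb R^d$, viewed as an operator on $V$. Write $M|s$ for its restriction to $V\cap s^\perp$. Call $t>0$ *admissible* if $I+tM\succ0$, and set
$$G_t=(I+tM)^{-1},\qquad \nu(M)=\inf_{t\text{ admissible}}\mathrm{Tr}\,G_t,$$
with $G_t$ extended by zero on $V^\perp$. The potential $\nu$ is invariant under positive scaling and nonincreasing in the Loewner order. It vanishes if $M\succ0$, and it is at least the number of nonpositive eigenvalues of $M$. Thus $N_k=\nu(M_k)$ satisfies $N_0=N$, $N_k\ge1$ for $k<\tau$, and $N_\tau=0$.

**Lemma 2.** *Let $\phi$ be increasing and $C^1$ on $[0,\infty)$, with $\phi(0)=0$ and $\phi(y)\ge y$. Put $\Phi(M)=\inf_t\mathrm{Tr}\,\phi(G_t)$. There is $G\succeq0$ such that, for every $s$,*
$$\Phi(M)=\mathrm{Tr}\,\phi(G),\qquad \mathrm{Tr}\,G\phi'(G)=\mathrm{Tr}\,G^2\phi'(G),\qquad \Phi(M|s)\le\mathrm{Tr}\,\phi(G/s).$$

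For $\phi(y)=y$, and with $0/0=0$, this gives
$$\mathrm{Tr}\,G=\mathrm{Tr}\,G^2=\nu(M),\qquad \nu(M)-\nu(M|s)\ge\frac{s^\top G^2s}{s^\top Gs}.\tag{3}$$

## 4 THE THRESHOLD FOR $\|A-B_k\|$

### 4.1 MOTIVATION AND MAIN RESULTS

The heuristic in [IB] follows the flow $\lambda\mapsto\lambda/(1+c\lambda)$, which adds a multiple of the identity to the inverse error matrix. By Lemma 1, this flow commutes with the SR1 update. The potential $\nu$ selects the point of the flow at which the numerator and denominator in (3) have equal means. Each step should then lower $\nu$ by about one, which suggests $\tau\approx N$.

**Theorem 1** (Lower bound for every matrix). *Under Assumption 1, $\mathbb E(N-\tau)_+=o(N)$ as $N\to\infty$. If also $\mathbb E|\xi|^q<\infty$ for some $2<q\le4$, then*
$$\mathbb E(N-\tau)_+\le CN^{2/q}.$$

In the second case, Markov's inequality shows that the error is still at least $\varepsilon$ at every step $k\le N-uN^{2/q}$, with probability at least $1-C/u$.

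**Theorem 2** (Matching upper bound). *Under Assumption 1:*

(a) *$\mathbb E\tau\le CN$ and $\mathbb E\tau\le(1+o(1))N$. For each $\delta>0$ there is $C$ such that, for all $p\in(0,1)$,*
$$\mathbb P\big(\tau>(1+\delta)N+C\ln(2/p)\big)\le p.$$

(b) *If $\mathbb E|\xi|^q<\infty$ with $2<q<4$, then $\mathbb E\tau\le N+CN^{2/q}\ln(2N)$.*

(c) *If $\mathbb E\xi^4=C_1<\infty$, then $\mathbb E\tau\le N+(8+4C_1)\sqrt N$.*

The bounds in the last column of the table follow from $\mathbb E(\tau-N)_+=\mathbb E\tau-N+\mathbb E(N-\tau)_+$.

For $\varepsilon=\mathrm{Tr}(R_0)/r$ we have $N\le r$. Hence Theorem 1 of [IB] holds with $K\le(1+\delta)r+C\ln(2/p)$. Projections of rank $r$ show that the coefficient of $r$ cannot be less than one.

A single family of matrices shows that the assumptions and exponents are sharp.

**Theorem 3** (Sharpness). *Consider $A=\operatorname{diag}(1,I_d/d)$ and $B_0=0$, for all $d\ge1$ and $0<\varepsilon\le1$.*

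(a) *If the coordinates are i.i.d. with $\mathbb E\xi^2=\infty$, then for every fixed $k$, $\|R_k\|\to1$ in probability as $d\to\infty$, although $\mathrm{Tr}\,A=2$.*

(b) *Under Assumption 1 with $\mathbb E\xi^4<\infty$, there are instances with $N\to\infty$ and $\mathbb E(N-\tau)_+\ge\sqrt N/4$. For $2<q<4$ and $\beta<2/q$, some law satisfying Assumption 1 and $\mathbb E|\xi|^q<\infty$ makes $\mathbb E(N-\tau)_+/N^\beta$ unbounded.*

(c) *Under Assumption 1, if $\mathbb E|\tau-N|\le C\sqrt N$ for all these instances, then $\mathbb E\xi^4<\infty$.*

### 4.2 PROOF SKETCH OF THEOREM 1

Inequality (3) bounds the progress from below. An upper bound is harder, because the optimal $t$ moves after the update and may pass a pole of the old resolvent. The next lemma controls all values of $t$ at once.

**Lemma 3** (One step gains about one unit). *Under Assumption 1, there is a nonincreasing function $\varrho:[1,\infty)\to[0,\infty)$ tending to zero with the following property. Let $n=\nu(M)\ge1$ and $\Delta=\nu(M)-\nu(M|s)$. Then*
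$$\mathbb E(\Delta-U)_+\le\varrho(n),$$
*where either $U=1$, or $U=s^\top Xs$ for a matrix $X\succeq0$ of trace one determined by $M$. If $\mathbb E|\xi|^q<\infty$ with $2<q\le4$, one can take $\varrho(n)=Cn^{2/q-1}$.*

We bound each diagonal entry of the new resolvent with a test vector orthogonal to $s$. This replaces the update by a diagonal perturbation, to which convexity applies. The old optimality condition cancels the term that is linear in the change of $t$. The remaining denominators are positive semidefinite quadratic forms in $s$, and only their *lower* tails matter. Those tails are exponential even when $\xi$ has just two moments. A martingale argument then sums Lemma 3 over the steps.

## 5 CONSEQUENCES FOR THE REGULARIZED SR1 METHOD

### 5.1 DECAYING SPECTRA

Appendix G of [IB] leaves open the effect of faster eigenvalue decay. For power laws, we obtain the approximation error with its leading constant.

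**Corollary 1.** *Under Assumption 1, let $B_0=0$ and $\lambda_i(A)=i^{-a}$ for $i\le d$, where $a>1$. If $k\to\infty$ and $d/k\to\infty$, then in probability*
$$k^a\|A-B_k\|\to c_a^{\,a},\qquad c_a=\frac{\pi(a-1)^{1/a-1}}{\sin(\pi/a)}.$$

For $a=2$, every such law needs asymptotically $\pi$ times the rank of the best approximation with the same error.

### 5.2 CONVERGENCE ON QUADRATICS

Let $f$ be quadratic with Hessian $A\succ0$. Put $B_0=0$ and $D=\|x_0-x^*\|$. The method of [IB], with the step condition of its Lemma 3, is
$$x_{j+1}=x_j-\big(B_j+(r_j^{-1}+\theta_j)I\big)^{-1}\big(\nabla f(x_j)+\theta_j(x_j-x_0)\big),\qquad 0<r_j\le\|R_j\|^{-1}.\tag{4}$$
We allow any nonincreasing regularizers $\theta_j\ge0$.

**Corollary 2.** *Under Assumption 1, for each $p\in(0,1)$, a schedule fixed in advance satisfies (4) and achieves $f(x_k)-f^*\le C_p\mathrm{Tr}(A)D^2/k^2$ for all $k\ge1$, with probability at least $1-p$. For the spectra of Corollary 1, the corresponding rate is $C_{p,a}D^2/k^{a+1}$. For each $k$, both orders are worst-case optimal among schedules satisfying (4), the second provided $d\ge4k^2$.*

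## 6 DISCUSSION

No choice of centered i.i.d. coordinates with finite variance changes the leading cost of learning a fixed Hessian by SR1. The fourth moment assumed in [IB] is exactly the condition for a uniform $\mathcal O(\sqrt N)$ deviation.

We do not determine the correct logarithmic factor in Theorem 2(b). Our results do not cover secant directions, moving Hessians, or indefinite $A-B_0$. The lower bounds in Corollary 2 concern only (4), and other methods exploit a small trace more efficiently (Liu et al., 2023).

## REFERENCES

- [IB] *Implicit bias of Hessian approximation in regularized randomized SR1 method.* Manuscript.
- Amelunxen, Lotz, McCoy & Tropp (2014). Living on the edge. *Inf. Inference*.
- Bai & Silverstein (1999). Exact separation of eigenvalues of large dimensional sample covariance matrices. *Ann. Probab.*
- Batson, Spielman & Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*
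- Chafaï & Tikhomirov (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields*.
- Dereziński, Liang, Liao & Mahoney (2020). Precise expressions for random projections. arXiv:2006.10653.
- Epperly & Webber (2026). Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.
- Gordon (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *GAFA Seminar*.
- Halko, Martinsson & Tropp (2011). Finding structure with randomness. *SIAM Rev.*
- Hinrichs, Krieg, Novak, Prochno & Ullrich (2021). Random sections of ellipsoids and the power of random information. arXiv:1901.06639.
- Lin, Ye & Zhang (2022). Explicit convergence rates of greedy and random quasi-Newton methods. *JMLR*.
- Liu, Zhao, Xu, Yue & Fang (2023). Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218.
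- Oymak & Tropp (2018). Universality laws for randomized dimension reduction, with applications. *Inf. Inference*.
- Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Rodomanov & Nesterov (2021). Greedy quasi-Newton methods with explicit superlinear convergence. *SIAM J. Optim.*
- Saibaba & Międlar (2025). Randomized low-rank approximations beyond Gaussian random matrices. arXiv:2308.05814.
- Silverstein & Choi (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.*
- Srivastava & Vershynin (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*
- Tikhomirov (2015). The limit of the smallest singular value of random matrices with i.i.d. entries. arXiv:1410.6263.
- Webb & Lynch-Davies (2026). Sharp tail bounds for the extreme singular values of sub-Gaussian matrices. arXiv:2612.40048.

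# Appendix

## A NOTATION AND BASIC LEMMAS

Assumption 1 holds except in the proof of Theorem 3(a). Put
$$\eta(x)=\mathbb E\min\{\xi^2,\xi^4/x\},\qquad \kappa(x)=4+2x\eta(x).$$
Then $\eta\le1$ and $\eta(x)\to0$ as $x\to\infty$. When $\mathbb E|\xi|^q<\infty$, we write $\alpha=q/2\in(1,2]$. In that case $\eta(x)\le Cx^{1-\alpha}$.

*Proof of Lemma 1.* If $Rs=0$, then $\operatorname{ran}R\subseteq s^\perp$ and there is nothing to prove. Otherwise $R/s=R^{1/2}\Pi R^{1/2}$, where $\Pi$ projects onto $(R^{1/2}s)^\perp$. This gives the order relations. The rank drops by one and $(R/s)s=0$, which identifies the range. For $v$ in this range, $(R/s)R^+v=v$, so $v^\top(R/s)^+v=v^\top R^+v$. $\square$

*Proof of Lemma 2.* The admissible set is an interval $(0,t_+)$. If $t_+<\infty$, then $\mathrm{Tr}\,\phi(G_t)\to\infty$ at $t_+$. As $t\to0$, and as $t\to\infty$ when $t_+=\infty$, the matrix $G_t$ tends to an orthogonal projection. The infimum is therefore attained at some $G$ that is either a projection or an interior $G_t$. The trace identity is trivial for a projection. At an interior point it follows from $t\,\partial_tG_t=G_t^2-G_t$.

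An admissible $t$ remains admissible for $M|s$, and by Lemma 1 the new resolvent is $G_t/s\preceq G_t$. Thus $\Phi(M|s)\le\Phi(M)$, which is the last claim if $Gs=0$. Otherwise the claim follows from continuity of $X\mapsto X/s$ at $G$. $\square$

**Lemma 4.** *The variables $s^\top Xs$, over all $d$ and all $X\succeq0$ with $\mathrm{Tr}\,X=1$, have mean one and are uniformly integrable. If $\mathbb E|\xi|^q<\infty$, they are bounded in $L^\alpha$.*

*Proof.* Split $\xi=\xi'+\xi''$ into centered parts, with $\xi'$ bounded and $\mathbb E\xi''^2\le\delta$. Then $s^\top Xs\le2s'^\top Xs'+2s''^\top Xs''$. The first term is bounded in $L^2$, and the second has mean at most $2\delta$. This proves uniform integrability. Rosenthal's inequality gives $\mathbb E|u^\top s|^q\le C$ for unit vectors $u$, and $s^\top Xs$ is a convex combination of such squares $(u^\top s)^2$. $\square$

**Lemma 5** (Lower tail). *Let $X\succeq0$, $\mathrm{Tr}\,X\le n$, $\mathrm{Tr}\,X^2\le n$ and $L\ge\sqrt n$. For $u\ge0$,*
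$$\mathbb P\big(s^\top Xs\le\mathrm{Tr}\,X-8n\eta(L)-u\big)\le2e^{-u/(6L)}.$$

*Proof.* Let $\theta=1/(6L)$, and let $\omega,\omega'$ be independent standard Gaussian vectors. Let $\chi$ be the characteristic function of $\xi$, and let $\zeta$ be the difference of two independent copies of $\xi$. Define
$$\psi(x)=\tfrac12\big(1-|\chi(x)|^2\big)=\tfrac12\mathbb E(1-\cos x\zeta),\qquad \Psi(\omega)=\sum_a\psi\big(\sqrt{2\theta}\,(X^{1/2}\omega)_a\big).$$
The classical bound $|\chi|\le e^{-\psi}$ gives
$$\mathbb Ee^{-\theta s^\top Xs}=\mathbb E\prod_a\chi\big(\sqrt{2\theta}\,(X^{1/2}\omega)_a\big)\le\mathbb Ee^{-\Psi}.$$
Since $\psi$ is even and $|\psi''|\le1$, we have $\mathbb E\nabla\Psi=0$ and $\|\nabla^2\Psi\|_F^2\le4\theta^2\sum_{a,b}X_{ab}^2\le1/9$.

The Maurey–Pisier inequality (Pisier, 1986) states that $\mathbb E\,\Gamma(F(\omega)-\mathbb EF)\le\mathbb E\,\Gamma(\frac\pi2DF(\omega)\omega')$ for integrable $C^1$ maps $F$ between Euclidean spaces and convex $\Gamma\ge0$. Applying it to $\Psi$ and then to $\nabla\Psi$ yields
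$$\mathbb Ee^{\mathbb E\Psi-\Psi}\le\mathbb Ee^{\frac{\pi^2}{8}\|\nabla\Psi\|^2}\le\mathbb Ee^{\frac{\pi^4}{32}\|\nabla^2\Psi(\omega)\omega'\|^2}\le\Big(1-\frac{\pi^4}{144}\Big)^{-1/2}<2.$$

Next, $1-e^{-y}\ge y-\min\{y,y^2\}$ and $\mathbb E\min\{\zeta^2,\theta\zeta^4\}\le8\eta(L)$. Also $\sum_a\max\{X_{aa},X_{aa}^2\}\le2n$. Hence
$$\mathbb E\Psi=\tfrac12\sum_a\mathbb E\big(1-e^{-\theta X_{aa}\zeta^2}\big)\ge\theta\,\mathrm{Tr}\,X-8\theta n\eta(L).$$
Markov's inequality completes the proof. $\square$

**Lemma 6** (Ratios). *Let $X,Y\succeq0$ with $Y\ne0$ and $\operatorname{ran}X\subseteq\operatorname{ran}Y$. For $b\ge0$ and $x>0$,*
$$\mathbb E\frac{s^\top Xs}{b+s^\top Ys}\ge\frac{(1-\eta(x))^2\,\mathrm{Tr}\,X}{b+\mathrm{Tr}\,Y+\kappa(x)\|Y\|}.$$

*Proof.* By linearity, take $X=uu^\top$ with $\|u\|=1$ and $u\in\operatorname{ran}Y$. Let $\bar\xi$ be $\xi\mathbf 1\{\xi^2\le x\}$ minus its mean, and form $\bar s$ coordinatewise. Then
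$$1-\eta(x)\le\mathbb E\xi\bar\xi\le1,\qquad\mathbb E\bar\xi^2\le1,\qquad\mathbb E\xi^2\bar\xi^2\le2+2x\eta(x).$$
Expanding by independence,
$$\mathbb E\big[(u^\top\bar s)^2(b+s^\top Ys)\big]\le b+\mathrm{Tr}\,Y+2\|Y\|+(2+2x\eta(x))\|Y\|.$$
Since $\mathbb E(u^\top s)(u^\top\bar s)\ge1-\eta(x)$, Cauchy–Schwarz gives the claim. $\square$

## B POSTPONED PROOFS IN SECTION 4

We prove Theorem 2 first, because its bound $\mathbb E\tau\le CN$ is used for Theorem 1. The arguments in B.1–B.3 apply to any initial form, so they can be restarted at stopping times.

### B.1 PROOF OF THEOREM 2

**Parts (a) and (c).** Fix $x$ with $\eta(x)<1$. Put $\kappa=\kappa(x)$ and $W(y)=y+2\kappa\sqrt y$. At a step $j<\tau$, the matrix in (3) satisfies $\|G\|\le\sqrt{N_j}$. For $\delta\ge0$, concavity of $W$ gives
$$W(N_j)-W(N_{j+1})\ge Y_j:=\Big(1+\frac{\kappa}{\sqrt{N_j}}\Big)\frac{s_j^\top G^2s_j}{\delta N_j+s_j^\top Gs_j}.$$
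By Lemma 6, the conditional mean of $Y_j$ is at least $(1-\eta(x))^2/(1+\delta)$. Taking $\delta=0$ and summing,
$$\mathbb E\tau\le\frac{N+2\kappa(x)\sqrt N}{(1-\eta(x))^2}.\tag{5}$$
Since $x$ can be arbitrarily large, both expectation bounds in (a) follow. Under (c) we have $x\eta(x)\le C_1$, and we let $x\to\infty$.

For the tail bound, take $0<\delta<1/8$ and choose $x$ with $2\eta(x)\le\delta$. The conditional mean of $Y_j$ is then at least $1-2\delta$. Moreover $Y_j\le(1+\kappa)s_j^\top G^2s_j/(\delta N_j)$. By Lemma 4, there is a constant $T$ for which $\min\{Y_j,T\}$ has conditional mean at least $1-3\delta$.

With $\beta=2\delta/T^2$, the inequality $e^{-y}\le1-y+y^2/2$ bounds the conditional mean of $e^{-\beta Y_j}$ by $e^{-\beta(1-4\delta)}$. On $\{\tau>k\}$ we have $\sum_{j<k}Y_j\le W(N)$. Therefore
$$\mathbb P(\tau>k)\le\exp\big(\beta W(N)-\beta(1-4\delta)k\big).$$
Use $W(N)\le(1+\delta)N+\kappa^2/\delta$ and rescale $\delta$.

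**Part (b).** We add a penalty that keeps $\|G\|$ small. By (5), we may assume that $N$ is large. Set
$$L=N^{1/\alpha},\quad K=N/L\le L,\quad m=\lceil\log_2 2N\rceil,\quad\gamma=m/K,\quad\phi(y)=y+(y/K)^m,$$
and let $\Phi\ge\nu$ be the potential of Lemma 2.

*Step 1: initial value.* Choose $t$ with $\mathrm{Tr}\,G_t\le N+1$, and put $t'=(1-1/K)t$. Then $G_{t'}\preceq G_t/(1-1/K)$ and $\|G_{t'}\|\le K$. Since $\phi(y)\le(1+1/K)y$ on $[0,K]$, we get $\Phi(M_0)\le N+CL\le2N$. The potential never increases, so every later minimizer $G$ satisfies $\|G\|\le K(2N)^{1/m}\le2K$.

*Step 2: one update.* Suppose $G-vv^\top\succeq0$, and write $G(u)=G-uvv^\top$ for $u\in[0,1]$. Then
$$\frac{d^2}{du^2}\mathrm{Tr}\,G(u)^m=m\sum_{i+j=m-2}\big(v^\top G(u)^iv\big)\big(v^\top G(u)^jv\big).$$
Each factor is nonnegative. Each is also nonincreasing in $u$, because its derivative is minus a sum of products of such factors. At $u=0$, Hölder's inequality bounds each product by $\|v\|^2\,v^\top G^{m-2}v$. Treating $y\ge K/2$ and $y<K/2$ separately shows $\phi''(y)\le2\gamma\phi'(y)$. Taylor's formula now gives
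$$\mathrm{Tr}\,\phi(G)-\mathrm{Tr}\,\phi(G-vv^\top)\ge(1-\gamma\|v\|^2)\,v^\top\phi'(G)v.$$

If $Gs\ne0$, put $e_i=s^\top G^is$ and $v=Gs/\sqrt{e_1+2\gamma e_2}$. Then $G-vv^\top\succeq G/s$. Using $(e_1+\gamma e_2)(e_1+4\gamma e_2)\ge(e_1+2\gamma e_2)^2$, we obtain
$$\Phi(M)-\Phi(M|s)\ge\frac{s^\top G^2\phi'(G)s}{s^\top(G+4\gamma G^2)s}.\tag{6}$$
This also holds when $Gs=0$.

*Step 3: summation.* By Lemma 2, $\mathrm{Tr}\,G^2\phi'(G)$ is at least each of $\Phi(M)$, $\mathrm{Tr}\,G$ and $\mathrm{Tr}\,G^2$. Also $\|G+4\gamma G^2\|\le18mK$. When $x=\Phi(M)/(mK)\ge1$, Lemma 6 shows that (6) has mean at least $1-e(\Phi(M))$, where
$$e(y)=4\gamma+C(mK/y)^{\alpha-1}.$$
Choose $C_0\ge1$ so that $e(y)\le1/2$ for $y\ge C_0mK$. The function $\widetilde W(y)=\int_0^y(1+2e)$ is concave, and it is finite because $\alpha<2$. While $\Phi\ge C_0mK$, the value $\widetilde W(\Phi)$ drops in conditional mean by at least $(1+2e)(1-e)\ge1$. This phase therefore has expected length at most $\widetilde W(\Phi(M_0))\le N+CmL$. By (5) and $\nu\le\Phi$, the remaining expected time is at most $CmK\le CmL$. $\square$

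### B.2 PROOF OF LEMMA 3

Since $\Delta\le n$, it suffices to treat large $n$.

**Step 1: reduction to an interior minimizer.** If $M\succeq0$, or if $M$ is a negative multiple of the identity, then $n$ is the number of nonpositive eigenvalues. Interlacing gives $\Delta\le1$, and we take $U=1$.

Suppose next that $M$ is not scalar and $\mathrm{Tr}\,M\le0$. Put $M'=M+\delta I$, with $\delta$ slightly larger than $\delta_0=-\mathrm{Tr}\,M/\dim V\ge0$. Its eigenvalues $\beta_l$ have positive sum, and the smallest, $\beta_1$, is negative. Set $b_l=1$ for $l>1$, and choose $b_1>1$ with $\sum_l\beta_lb_l^2=0$. From $1/x\ge2b-b^2x$ for $x>0$, we get
$$\nu(M')\ge\sum_l(2b_l-b_l^2)=\dim V-(b_1-1)^2.$$
Here $b_1\to1$ as $\delta\downarrow\delta_0$, and $n\le\dim V$. We can thus arrange $n-1/n\le\nu(M')\le n$. Because $\nu(M|s)\ge\nu(M'|s)$, replacing $M$ by $M'$ costs at most $1/n$.

It remains to treat forms with positive trace and a negative eigenvalue. Their minimizer is interior, and we rescale $M$ so that it is $t=1$. Let $(g_l,u_l)$ be the eigenpairs of $G=(I+M)^{-1}$ on $V$, and put
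$$y_l=g_l-1,\qquad Y=\sum_lg_l|y_l|>0,\qquad w_l=(u_l^\top s)^2,\qquad U=\frac1n\sum_lg_l^2w_l.$$
We have $\sum g_l=\sum g_l^2=n$, and hence $\sum g_ly_l=0$.

**Step 2: test vectors.** Since $g_l\le\sqrt n$, a greedy partition splits the indices into at most $2\sqrt n+1$ blocks $J$ with $\sum_{l\in J}g_l\le\sqrt n$. Let $J(i)$ be the block containing $i$. For $\vartheta\ge0$, define
$$a_l(\vartheta)=\frac{g_l}{1+\vartheta|y_l|/Y},\qquad H_J(\vartheta)=\sum_{l\notin J}a_l(\vartheta)w_l,\qquad Z_J=\sup_{\vartheta\ge0}\big(n-2\vartheta-H_J(\vartheta)\big)_+\le n.$$

Work on the event $\mathcal E=\{\max_JZ_J\le n/4\}$. For $\vartheta\le n/8$ we have $H_J(\vartheta)\ge n-2\vartheta-Z_J\ge n/2$. Since $\vartheta H_J(\vartheta)$ is nondecreasing, $H_J(\vartheta)\ge n^2/(16\vartheta)$ for $\vartheta\ge n/8$. In both cases,
$$\frac{n}{H_J(\vartheta)}\le1+\frac{2Z_J+16\vartheta}{n}.\tag{7}$$

Let $t=1+c$ be any value admissible for $M|s$, and let $P$ be the corresponding resolvent. The eigenvalues of $I+tM$ on $V$ are $x_l=(1-cy_l)/g_l$, and they need not all be positive. Set $\vartheta=|c|Y$, so that $a_lx_l\le1$. For $i\in J$, the vector
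$$v=u_i-\frac{u_i^\top s}{H_J}\sum_{l\notin J}a_l(u_l^\top s)u_l$$
lies in $V\cap s^\perp$ and has $u_i^\top v=1$. It satisfies
$$0<v^\top(I+tM)v=x_i+\frac{w_i}{H_J^2}\sum_{l\notin J}a_l^2x_lw_l\le z_i:=x_i+\frac{w_i}{H_J}.$$
Cauchy–Schwarz gives $u_i^\top Pu_i\ge1/z_i$.

**Step 3: convexity.** We use
$$\frac1z=2g-g^2z+g\,\frac{(gz-1)^2}{gz},\qquad\sum_ig_i^2x_i=n.$$
The function $h(x)=x^2/(1+x)$ is convex and increasing on $[0,\infty)$. We have $g_iz_i-1\ge-cy_i$ and $\sum_ig_i(-cy_i)_+=\vartheta/2$. Jensen's inequality therefore yields
$$n-\mathrm{Tr}\,P\le\sum_i\frac{g_i^2w_i}{H_{J(i)}}-\sum_ig_i\,h\big((-cy_i)_+\big)\le\sum_i\frac{g_i^2w_i}{H_{J(i)}}-n\,h\Big(\frac{\vartheta}{2n}\Big).$$
With $x=\vartheta/(2n)$, inequality (7) gives
$$n-\mathrm{Tr}\,P\le U+\frac2{n^2}\sum_ig_i^2w_iZ_{J(i)}+32Ux-nh(x).$$

For $0\le b\le1$, we have $\sup_{x\ge0}(bx-h(x))=(1-\sqrt{1-b})^2\le b^2$. If $32U\le n$, the last two terms thus sum to at most $(32U)^2/n$, whatever the value of $t$. If $32U>n$, or if $\mathcal E$ fails, we use $\Delta\le n$. Altogether,
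$$(\Delta-U)_+\le\min\Big\{n,\frac{(32U)^2}{n}\Big\}+2\sum_i\frac{g_i^2}{n}\,\frac{w_iZ_{J(i)}}{n}+n\mathbf 1_{\mathcal E^c}.\tag{8}$$

**Step 4: expectations.** Each $H_J(\vartheta)$ is a quadratic form covered by Lemma 5, with mean at least $n-\sqrt n-\vartheta$. Fix $L\ge\sqrt n$. For $k\ge1$ and $\vartheta\in[(k-1)L,kL]$, monotonicity of $H_J$ gives
$$n-2\vartheta-H_J(\vartheta)\le3L-kL+\mathbb EH_J(kL)-H_J(kL).$$
Lemma 5 and a union bound over $k$ give
$$\mathbb P\big(Z_J>3L+8n\eta(L)+u\big)\le12e^{-u/(6L)}.\tag{9}$$

Take $L=\sqrt n$. Then $n\,\mathbb P(\mathcal E^c)\le Cn^{3/2}e^{-\sqrt n/48}$ for large $n$. Also $Z_J/n\to0$ in probability, uniformly in $M$ and $J$, and $Z_J/n\le1$. The weights $g_i^2/n$ sum to one. By the uniform integrability in Lemma 4, all three terms of (8) have mean $o(1)$.

Now suppose $\mathbb E|\xi|^q<\infty$. The first term of (8) is at most $(32U)^\alpha n^{1-\alpha}$, so its mean is at most $Cn^{1-\alpha}\le Cn^{1/\alpha-1}$. For the second, take $L=n^{1/\alpha}$, so that $n\eta(L)\le CL$. Then (9) gives $\|Z_J\|_{L^{\alpha/(\alpha-1)}}\le CL$, and Hölder's inequality gives $\mathbb Ew_iZ_J\le CL$. Hence $\mathbb E(\Delta-U)_+\le Cn^{1/\alpha-1}$. In each case, let $\varrho$ be the least nonincreasing majorant of the bound obtained. $\square$

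### B.3 PROOF OF THEOREM 1

Apply Lemma 3 to $M_j$ for $j<\tau$, obtaining $\Delta_j$ and $U_j$. Since $\sum_{j<\tau}\Delta_j=N$,
$$(N-\tau)_+\le\Big|\sum_{j<\lfloor N\rfloor}\mathbf 1_{\{j<\tau\}}(U_j-1)\Big|+\sum_{j<\tau}(\Delta_j-U_j)_+.$$

The first sum is a martingale. Truncating $U_j$ at level $T$ bounds its mean absolute value by $T\sqrt N+2N\sup\mathbb E[U;U>T]$, with the supremum over the variables allowed in Lemma 3. By Lemma 4, this is $o(N)$ for $T=N^{1/4}$. With $q$ moments, Burkholder's inequality $\mathbb E|\sum d_j|^\alpha\le C\sum\mathbb E|d_j|^\alpha$ for martingale differences $d_j$ improves the bound to $CN^{1/\alpha}$.

For the second sum, restart (5) at the first time that $N_j\le y$. The expected number of steps $j<\tau$ with $N_j\le y$ is then at most $Cy$. Consequently
$$\mathbb E\sum_{j<\tau}(\Delta_j-U_j)_+\le\mathbb E\sum_{j<\tau}\varrho(N_j)\le C\sum_{1\le2^i\le N}2^i\varrho(2^i).$$
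This is $o(N)$ in general, and $\mathcal O(N^{2/q})$ with $q$ moments. $\square$

### B.4 PROOF OF THEOREM 3

Fix $k$, and realize all dimensions on one infinite array of coordinates. Let $\sigma_a\in\mathbb R^k$ collect coordinate $a$ of the first $k$ directions, with $a=0$ denoting the leading coordinate. Put $\Gamma_d=d^{-1}\sum_{a=1}^d\sigma_a\sigma_a^\top$.

By Lemma 1, $(R_k)_{00}$ is the maximum of $v_0^2/(v^\top A^{-1}v)$ over nonzero $v$ orthogonal to these directions. When $\Gamma_d$ is invertible, solving this least-norm problem gives
$$(R_k)_{00}=\big(1+\sigma_0^\top\Gamma_d^{-1}\sigma_0\big)^{-1},\qquad(R_k)_{00}\le\|R_k\|\le(R_k)_{00}+1/d.\tag{10}$$
The last inequality holds because $0\preceq R_k\preceq A$, and the norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks.

**(a)** Keep only the terms of $\Gamma_d$ with $\|\sigma_a\|_\infty\le T$. The strong law gives, almost surely,
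$$\liminf_d\lambda_{\min}(\Gamma_d)\ge\mathbb P(|\xi|\le T)^k\operatorname{Var}(\xi\mid|\xi|\le T).$$
The right side tends to infinity with $T$. Hence (10) gives $\|R_k\|\to1$.

**Reduction for (b) and (c).** Under Assumption 1, $\Gamma_d\to I$. Thus $\|R_k\|\to1/(1+S_k)$ almost surely, where $S_k=\|\sigma_0\|^2$ is a sum of $k$ independent copies of $\xi^2$.

Set $\varepsilon=1/(1+\ell)$ with $\ell>0$, and substitute $u=t\varepsilon\ell\in(0,1)$ in (2). The sum there converges to $1/(1-u)+\ell/u$ as $d\to\infty$. It is also at least
$$\frac1{1-u}+\frac{\ell}{u+\ell/d}\ge\frac{(1+\sqrt\ell)^2}{1+\ell/d}.$$
Therefore $N\to n_\ell:=(1+\sqrt\ell)^2$. Fatou's lemma gives
$$\begin{aligned}\liminf_d\mathbb E(N-\tau)_+&\ge(n_\ell-k)\,\mathbb P(S_k>\ell),\\ \liminf_d\mathbb E(\tau-N)_+&\ge(k-n_\ell)\,\mathbb P(S_k<\ell).\end{aligned}\tag{11}$$

**(b)** With four moments, take $\ell=k-1/2$. For large $k$ we have $\mathbb P(S_k>\ell)\ge1/3$, by the central limit theorem or because $\xi^2\equiv1$. Since $n_\ell-k\sim2\sqrt{n_\ell}$, the first claim follows.

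For the second, choose $q'\in(q,4)$ with $2/q'>\beta$. Take a symmetric law of unit variance with $\mathbb P(|\xi|>u)\sim cu^{-q'}$. By the stable limit theorem, $(S_k-k)/k^{2/q'}$ converges to a stable law of index $q'/2\in(1,2)$, whose support is $\mathbb R$. Apply (11) with $\ell=k+k^{2/q'}$.

**(c)** Apply (11) with $\ell=k\pm H\sqrt k$, where $H>3$. The hypothesis gives
$$\limsup_k\mathbb P(|S_k-k|>H\sqrt k)\le2C/(H-3).$$
So $(S_k-k)/\sqrt k$ is tight. If $\chi$ is the characteristic function of $\xi^2$, there is then $t>0$ with $|\chi(t/\sqrt k)|^{2k}\ge1/2$ for all $k$. With $\xi'$ an independent copy of $\xi$, this implies
$$k\,\mathbb E\Big[1-\cos\frac{t(\xi^2-\xi'^2)}{\sqrt k}\Big]\le\ln2.$$
Fatou's lemma gives $\mathbb E(\xi^2-\xi'^2)^2<\infty$, and hence $\mathbb E\xi^4<\infty$. $\square$

## C POSTPONED PROOFS IN SECTION 5

*Proof of Corollary 1.* Let $\varepsilon\to0$ with $d\varepsilon^{1/a}\to\infty$. For fixed $t\in(0,1)$, the sum in (2), multiplied by $\varepsilon^{1/a}$, tends to
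$$\int_0^\infty\frac{du}{1-t+tu^a}=\frac{\pi/a}{\sin(\pi/a)}(1-t)^{1/a-1}t^{-1/a}.$$
This limit has the strict minimum $c_a$ at $t=1/a$. The sums are convex on their admissible intervals, so their infima also converge. Thus $N\sim c_a\varepsilon^{-1/a}$. Apply $\tau/N\to1$ with $\varepsilon=(c_a/((1\pm\delta)k))^a$, and let $\delta\to0$. $\square$

*Proof of Corollary 2.* **Upper bounds.** Suppose $N_\varepsilon\le(b/\varepsilon)^{1/a}$ for all $\varepsilon\le\|A\|$. This holds with $a=1$ and $b=\mathrm{Tr}\,A$. For power laws it holds with $b=C_a$, by taking $t=1/2$ in (2). It also implies $\|A\|\le b$.

Apply Theorem 2(a) at $\varepsilon=b2^{-ai}$ with failure probability $p2^{-i-1}$, for $i\ge0$. Levels above $\|A\|$ need no steps. With probability at least $1-p$, we get $\|R_j\|\le C_{p,a}b/(j+1)^a$ for all $j$. Choose $r_j=(j+1)^a/(C_{p,a}b)$ and $\theta_j=0$.

Write $P=B_j+I/r_j\succeq A$ and $e_j=x_j-x^*$. The descent inequality and an expansion of the step give
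$$2(f(x_{j+1})-f^*)+e_{j+1}^\top Pe_{j+1}\le e_j^\top(P-A)e_j.$$
Since $0\preceq B_j\preceq A$, it follows that $2r_j(f(x_{j+1})-f^*)\le\|e_j\|^2-\|e_{j+1}\|^2$. The values $f(x_j)$ are nonincreasing, so $f(x_k)-f^*\le D^2/(2\sum_{j<k}r_j)$. This gives both rates.

**Lower bounds.** Let $x_0-x^*$ be an eigenvector with eigenvalue $\lambda$. Step $j$ of (4) lowers $f+\frac{\theta_j}2\|\cdot-x_0\|^2$ by at least $\|x_{j+1}-x_j\|^2/(2r_j)$. Because $\theta_j$ is nonincreasing, these decreases sum to at most $\lambda D^2/2$. Cauchy–Schwarz gives $\|x_k-x_0\|^2\le\lambda D^2\sum_{j<k}r_j$. Hence
$$\lambda\sum_{j<k}r_j\le\tfrac14\quad\Longrightarrow\quad f(x_k)-f^*\ge\lambda D^2/8.$$

Since $B_j$ has rank at most $j$, we have $r_j\le1/\lambda_{j+1}(A)$. For $A=\operatorname{diag}(I_k,1/(4k))$ and $\lambda=1/(4k)$, this gives $f(x_k)-f^*\ge\mathrm{Tr}(A)D^2/(40k^2)$. For the power law, $\sum_{j<k}r_j\le k^{a+1}$. Take $\lambda=i^{-a}$ with $i=\lceil(4k^{a+1})^{1/a}\rceil\le4k^2$. Then $f(x_k)-f^*\ge2^{-a-5}D^2/k^{a+1}$. $\square$
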